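# The Optimal Regret of Follow the Perturbed Leader in Online PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the smallest regret that follow the perturbed leader (FPL) can achieve in online principal component analysis with data-independent noise. For $T$ rounds, dimension $n$, and rank $k\le n/2$, it is $\sqrt{kT}+(nkT)^{1/3}$ on rank-one instances and $(nk^3)^{1/4}\sqrt T$ on instances of any rank, capped at the trivial values $T$ and $kT$. Both rates are attained by rotation-invariant noise. This disproves, in both settings, the conjecture of Kotłowski and Warmuth that such noise cannot improve on $n^{1/4}\sqrt{kT}$ and $k\sqrt{nT}$. For rank-one instances, our algorithm subtracts randomly generated *pseudo-instances* from the data, and it is minimax optimal once $T\ge n^2/k$. The upper bounds rest on a new estimate of the stability of the leading eigenspace. The lower bounds hold for arbitrary time-varying noise, with no moment assumptions.

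## 1 INTRODUCTION

*Online principal component analysis (PCA)* [16] is a sequential problem in which a *learner* repeatedly chooses a $k$-dimensional subspace of $\mathbb R^n$. A data point then arrives, and the learner's *gain* is the squared length of its projection. The learner competes with the best subspace in hindsight. A data point $x$ can be identified with the matrix $xx^\top$, which is called a *sparse instance*. A *dense instance* is a positive semi-definite matrix of any rank, such as the covariance of a batch of points.

The minimax regret of this problem is known [15], but the classical algorithms that attain it compute a full eigendecomposition in each round. Hazan et al. [11] asked whether this cost can be avoided. A natural candidate is *follow the perturbed leader (FPL)* [12], which adds a random matrix to the sum of past instances and computes only the top $k$ eigenvectors. Kotłowski and Warmuth [13] analyzed FPL with Gaussian noise and obtained bounds that exceed the minimax regret by powers of $n$. They conjectured that no rotation-invariant noise improves on their bounds.

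We settle this conjecture by finding the optimal regret over all data-independent perturbations (Table 1).

| | Sparse instances | Dense instances |
|---|---|---|
| Minimax regret [15] | $\sqrt{kT}$ | $k\sqrt{T\log(n/k)}$ |
| Conjectured limit of FPL [13] | $n^{1/4}\sqrt{kT}$ | $k\sqrt{nT}$ |
| Optimal regret of FPL (Theorems 3 and 5) | $\sqrt{kT}+(nkT)^{1/3}$ | $(nk^3)^{1/4}\sqrt T$ |

*Table 1: Regret up to constants, omitting the trivial caps $T$ and $kT$.*

The paper has three parts. First, we prove a general regret bound for a family of rotation-invariant perturbations. Second, we tune this family. Gaussian noise is optimal for dense instances, where it performs much better than was known. For sparse instances, negatively weighted pseudo-instances remove the dimension from the $\sqrt T$ term. Third, we prove matching lower bounds. In particular, no data-independent perturbation attains the $O(\sqrt{T\log n})$ regret sought in [11].

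## 2 SETTING

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The orthogonal projector onto a subspace $V$ is $\Pi_V$. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. We define
$$\Lambda(A)=\sum_{a=1}^k\lambda_a(A)=\max_P\,\langle A,P\rangle,$$
where $P$ ranges over rank-$k$ orthogonal projectors. Any maximizer is called a *leader* of $A$. We abbreviate $\lambda I-A$ by $\lambda-A$. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants. Throughout, $n\ge2k$.

The instances $X_1,\dots,X_T$ are fixed in advance and satisfy $0\preceq X_t\preceq I$. In the sparse case they also have rank at most one. In round $t$, the learner plays a rank-$k$ projector $P_t$ and then observes $X_t$. With $C_t=\sum_{s\le t}X_s$, the *expected $T$-round regret* is
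$$R(T)=\Lambda(C_T)-\sum_{t=1}^T\mathbb E\langle P_t,X_t\rangle .$$
Both $R(T)$ and $\Lambda(C_T)$ are at most $T$ in the sparse case and at most $kT$ in the dense case.

An *FPL algorithm* plays a leader of $C_{t-1}+N_t$. The random symmetric matrices $N_1,\dots,N_T$ may have any joint distribution. This distribution can depend on $n$, $k$, and $T$, but not on the instances. Ties may be broken by any rule based on the past.

## 3 NEGATIVE PSEUDO-INSTANCES

Let $\Gamma=(\Gamma_0+\Gamma_0^\top)/2$, where $\Gamma_0\in\mathbb R^{n\times n}$ has i.i.d. standard normal entries. Let $p=n-k-1$, and let $G\in\mathbb R^{p\times n}$ be an independent matrix with i.i.d. standard normal entries. Its rows $g_j$ are the *pseudo-instances*. For $\sigma>0$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)\succeq0$, our perturbation is
$$N=\sigma\Gamma-\sum_{j=1}^p\omega_jg_jg_j^\top=\sigma\Gamma-G^\top\Omega G.\tag{1}$$
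Its distribution is rotation invariant.

> **Algorithm 1** (NegFPL). **Inputs:** $\sigma$ and $\Omega$.
>
> For $t=1,\dots,T$:
> 1. Draw $N_t$ according to (1).
> 2. Play the leader of $C_{t-1}+N_t$.
> 3. Observe $X_t$ and set $C_t\gets C_{t-1}+X_t$.

For $\Omega=0$, this is the algorithm of [13] with a constant noise scale.

### 3.1 Informal Justification

Let $k=1$. FPL is least stable when two directions are nearly tied for the lead. Suppose that both lie at height $h$ above the other $n-2$ directions.

Gaussian noise separates the two directions by about $\sigma$, but it adds $\sigma\sqrt n$ to the regret. A negative pseudo-instance of weight $\omega$ separates them by about $\omega$ and adds only $\omega$. However, the leader can become orthogonal to that pseudo-instance by tilting about $n^{-1/2}$ toward the other directions, at a cost of about $h/n$. So only weights $\omega\lesssim h/n$ are fully effective.

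With sparse instances, an adversary that exploits the tie must either let $h$ grow or spend many rounds raising the other directions. As $h$ grows, heavier pseudo-instances take effect. With dense instances, all other directions can be raised at once, and $h$ stays small. This is why the two rates in Table 1 differ.

### 3.2 Efficient Implementation

The factors in (1) can be drawn in $O(n^2)$ time, and $C_{t-1}+N_t$ can then be applied to a vector in $O(n^2)$ time. As in [13], each round requires one computation of the top $k$ eigenvectors, which we treat as exact.

## 4 ANALYSIS

Section 4.1 defines a condition on the perturbation. Section 4.2 bounds the regret under this condition, and Section 4.3 specializes the bound to sparse and dense instances.

### 4.1 Notation

Fix the instances. Let $\psi:\mathbb R\to(0,\infty)$ be bounded and non-increasing, and let $\xi\ge0$. We call the perturbation (1) *$(\psi,\xi)$-regular* if the following holds for every $0\preceq C\preceq C_T$. There is a random variable $\Xi\ge0$ with $(\mathbb E\,\Xi^8)^{1/8}\le\xi$ such that, almost surely, the matrix $A=C+N$ satisfies
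$$\|z\|\le(\psi(\lambda)+\Xi)\Big(\sigma\|z\|+\|\Omega Gz\|+\frac{\|(\lambda-A)z\|}{\sqrt n}\Big)\tag{2}$$
for all $\lambda\in\mathbb R$ and $z\in\mathbb R^n$. In words, approximate eigenvectors at level $\lambda$ are exposed to noise of size about $1/\psi(\lambda)$.

### 4.2 General Regret Bound

**Theorem 1.** *If the perturbation is $(\psi,\xi)$-regular, then the regret of NegFPL satisfies*
$$R(T)\lesssim\sqrt k\int_0^{\Lambda(C_T)/k}\psi(\lambda)\,d\lambda+\sqrt{nk}\,\sigma\sup\psi+kT\xi+k\big(\sigma\sqrt n+\operatorname{tr}\Omega\big).$$

The proof uses the following lemma, which charges the instability of the leader to the growth of individual eigenvalues. All lemmas are proved in Appendix A.

**Lemma 2 (Stability).** *Suppose that the perturbation is $(\psi,\xi)$-regular. Let $0\preceq C\preceq C_T$ and $0\preceq X\preceq I$. Let $(\lambda_a,v_a)$ be the ordered eigenpairs of $C+N$. Then*
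$$\mathbb E\sum_{a\le k<i}\frac{(v_a^\top Xv_i)^2}{\lambda_a-\lambda_i}\lesssim\sum_{a=1}^{k+1}\frac{\mathbb E[\psi(\lambda_a)\,v_a^\top Xv_a]}{\sqrt{k+2-a}}+k\xi .$$

*Proof of Theorem 1.* The expected regret is unchanged if the same $N$ is used in all rounds. Let $P(C)$ be the leader of $C+N$. We begin with the be-the-leader argument [12]. Summing
$$\Lambda(C_t+N)-\Lambda(C_{t-1}+N)\le\langle X_t,P(C_t)\rangle$$
over $t$ telescopes the left-hand side. Testing with a leader of $C_T$ gives $\mathbb E\Lambda(C_T+N)\ge\Lambda(C_T)-k\operatorname{tr}\Omega$. Also $\mathbb E\Lambda(N)\le k\sigma\,\mathbb E\|\Gamma\|\le2k\sigma\sqrt n$. Hence
$$R(T)\le\sum_{t=1}^T\mathbb E\langle X_t,P(C_t)-P(C_{t-1})\rangle+k\big(2\sigma\sqrt n+\operatorname{tr}\Omega\big).\tag{3}$$

The matrix $N$ has a density, and symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. So, almost surely, $C_{t-1}+sX_t+N$ has a simple spectrum for all $t$ and all $s\in[0,1]$. Along these segments, the standard perturbation formulas give
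$$\frac{d\lambda_a}{ds}=v_a^\top X_tv_a,\qquad\frac d{ds}\langle X_t,P(C_{t-1}+sX_t)\rangle=2\sum_{a\le k<i}\frac{(v_a^\top X_tv_i)^2}{\lambda_a-\lambda_i}.$$
We apply Lemma 2, integrate over $s$, and sum over $t$. By Tonelli's theorem, the sum in (3) is at most a constant times
$$\sum_{a=1}^{k+1}\frac1{\sqrt{k+2-a}}\,\mathbb E\int_{\lambda_a(N)}^{\lambda_a(C_T+N)}\psi(\lambda)\,d\lambda+kT\xi .\tag{4}$$

The kernel of $G$ has dimension at least $k+1$, so $\lambda_a(N)\ge-\sigma\|\Gamma\|$ for $a\le k+1$. Moreover, $\lambda_a(C_T+N)\le\lambda_a(C_T)+\sigma\|\Gamma\|$. With $\Psi(x)=\int_0^x\psi$, each expected integral in (4) is therefore at most $\Psi(\lambda_a(C_T))+4\sigma\sqrt n\sup\psi$.

The weights in (4) increase with $a$ and sum to at most $2\sqrt{k+1}$, while $\Psi(\lambda_a(C_T))$ is non-increasing in $a$. By Chebyshev's sum inequality and the concavity of $\Psi$,
$$\sum_{a=1}^{k+1}\frac{\Psi(\lambda_a(C_T))}{\sqrt{k+2-a}}\le2\sqrt{k+1}\;\Psi\big(\Lambda(C_T)/k\big).$$
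Substituting into (4) and (3) proves the theorem. ∎

### 4.3 Expected $T$-Round Regret of NegFPL

| Parameter | Sparse instances | Dense instances |
|---|---|---|
| $\rho$ | $\sqrt{kT}+(nkT)^{1/3}$ | not used |
| $S$ | $\rho^3/(k^{3/2}T)$ | not used |
| $d_0$ | $\lceil100\rho^4/(kT^2)\rceil$ | not used |
| $\sigma$ | $S/n$ | $\sqrt T/(nk)^{1/4}$ |
| $\omega_j$ | $S\max\{j,d_0\}^{-3/2}$ | $0$ |

*Table 2: Parameters of NegFPL. Since $\rho^2\ge kT$, we have $d_0\ge100k$.*

**Theorem 3.** *With the parameters in Table 2, the regret of NegFPL satisfies*
$$R(T)\lesssim\min\{T,\ \sqrt{kT}+(nkT)^{1/3}\}\quad\text{on sparse instances,}$$
$$R(T)\lesssim\min\{kT,\ (nk^3)^{1/4}\sqrt T\}\quad\text{on dense instances.}$$

The sparse case needs one more lemma. For $\lambda>0$, let $m(\lambda)$ be the number of eigenvalues of $C_T$ above $\lambda/2$, and let
$$d(\lambda)=d_0+2m(\lambda)+\lceil(Sn/\lambda)^{2/3}\rceil .$$
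For $\lambda\le0$, let $d(\lambda)=\infty$.

**Lemma 4 (Regularity).** *For an absolute constant $c_0$, the sparse perturbation in Table 2 is $(\psi,\xi)$-regular with $\psi(\lambda)=c_0\min\{d(\lambda),n\}/S$ and $\xi\lesssim1/(kS)$.*

*Proof of Theorem 3.* In the dense case, (2) holds with $\psi=1/\sigma$ and $\Xi=0$. Theorem 1 gives
$$R(T)\lesssim\sqrt k\,T/\sigma+\sqrt{nk}+k\sigma\sqrt n=2(nk^3)^{1/4}\sqrt T+\sqrt{nk}.$$
If $T\ge\sqrt{n/k}$, the first term dominates. Otherwise the minimum in the theorem is $kT$, and the claim is trivial.

In the sparse case, the claim is trivial if $T<\sqrt{nk}$, because then $T\le\rho$. So let $T\ge\sqrt{nk}$. Since $\int_0^\infty m(\lambda)\,d\lambda=2\operatorname{tr}C_T\le2T$ and $d_0\ge k$,
$$\int_0^{T/k}d(\lambda)\,d\lambda\lesssim d_0T/k+(Sn)^{2/3}(T/k)^{1/3}.$$
Theorem 1 and Lemma 4 now give
$$R(T)\lesssim\frac{d_0T}{S\sqrt k}+\frac{(nkT)^{2/3}}\rho+\frac TS+\frac{kS}{\sqrt{d_0}}+\sqrt{nk}+\frac{kS}{\sqrt n},$$
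where we used $\operatorname{tr}\Omega\le3S/\sqrt{d_0}$. The first four terms are $O(\rho)$ by Table 2. The condition $T\ge\sqrt{nk}$ implies $\sqrt{nk}\le\rho$ and $\rho^2\lesssim T\sqrt{nk}$. Since $kS/\sqrt n=\rho^3/(T\sqrt{nk})$, the last two terms are also $O(\rho)$. ∎

## 5 LOWER BOUNDS

**Theorem 5.** *For every FPL algorithm, there is a dense sequence on which*
$$R(T)\gtrsim\min\{kT,\ (nk^3)^{1/4}\sqrt T\}.$$
*If $T\ge2k$, there is also a sparse sequence on which*
$$R(T)\gtrsim\min\{T,\ \sqrt{kT}+(nkT)^{1/3}\}.$$

We show that any noise either pushes the leader out of the subspace that carries the data, or leaves it unstable within that subspace.

Fix a symmetric matrix $N$ and $h>0$. Let $U$ be a uniformly random $2k$-dimensional subspace and let $A=N+h\Pi_U$. Let $P_0$ be a leader of $A$, selected measurably from $(N,h,U)$. Define
$$\ell=1-\langle P_0,\Pi_U\rangle/k,\qquad\operatorname{gap}(D)=\Lambda(A+D)-\Lambda(A)-\langle P_0,D\rangle .$$
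Both quantities are non-negative. We call $N$ *$(h,\varepsilon)$-leaky* if $\mathbb P_U(\ell>\varepsilon)>1/2$.

**Lemma 6 (Instability).** *There is an absolute constant $\varepsilon_0\in(0,1/2)$ with the following property. Let $k/n\le\varepsilon\le\varepsilon_0$, and suppose that $N$ is not $(h,\varepsilon)$-leaky. Let $V$ be a uniformly random $j$-dimensional subspace of $U$, where $k/2\le j\le3k/2$. Then, for every $\tau\in[0,1]$,*
$$\mathbb E\operatorname{gap}(\tau\Pi_U-\Pi_V)\gtrsim\frac k{1+h\sqrt{\varepsilon k/n}}.$$

*Proof of Theorem 5.* It suffices to bound the average regret on a random sequence drawn independently of the algorithm. Unused rounds have $X_t=0$.

**Baselines.** We first recall two standard bounds. Let $X_t$ be uniform on $\{e_ie_i^\top:i\le2k\}$. The expected gain of the learner is at most $T/2$. Pair up the coordinates and choose the more frequent one in each pair. For $T\ge k$, the difference of the two counts has second moment $T/k$ and fourth moment at most $4(T/k)^2$. Its mean absolute value is thus at least $\frac12\sqrt{T/k}$, and $R(T)\gtrsim\sqrt{kT}$. Similarly, choosing at random between two orthogonal rank-$k$ projectors gives $R(T)\gtrsim k\sqrt T$ on dense instances.

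**Sparse instances.** Let $x=(nk/T^2)^{1/3}$ and $\varepsilon=\varepsilon_0\min\{1,x\}$. If $\varepsilon<k/n$, then $T\gtrsim n^2/k$. In that case $(nkT)^{1/3}\lesssim\sqrt{kT}$ and the baseline suffices. So assume $\varepsilon\ge k/n$.

Draw $U$ and perform $\lfloor T/(2k)\rfloor$ *sweeps*. Each sweep presents the rank-one projectors of a fresh uniformly random orthonormal basis of $U$. The best fixed projector gains $1/2$ per used round on average.

Consider a round $t$ in sweep $h$. Let $V$ be the span of the $j$ basis vectors not yet presented, and take $N=N_t$. Then $P_t$ is a leader of $A-\Pi_V$, so
$$\langle P_t,\Pi_V\rangle\le\Lambda(A)-\Lambda(A-\Pi_V)=\langle P_0,\Pi_V\rangle-\operatorname{gap}(-\Pi_V).$$
The next vector is uniform on the unit sphere of $V$, and $\mathbb E[\Pi_V\mid U]=\frac j{2k}\Pi_U$. Therefore,
$$\mathbb E\langle P_t,X_t\rangle\le\frac12-\frac{\mathbb E\ell}2-\frac{\mathbb E\operatorname{gap}(-\Pi_V)}j .$$
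At least $k$ rounds in each sweep have $k/2\le j\le3k/2$. In such a round, condition on $N_t$. If it is $(h,\varepsilon)$-leaky, then $\mathbb E\ell\ge\varepsilon/2$. Otherwise Lemma 6 applies, and $h\sqrt{\varepsilon k/n}\le1/x$ because $h\le T/k$ and $\varepsilon\le x$.

In both cases, the expected gain falls short of $1/2$ by at least a constant times $\min\{1,x\}$. So $R(T)\gtrsim\min\{T,(nkT)^{1/3}\}$. Together with the baseline, this proves the sparse bound.

**Dense instances.** The baseline suffices unless $k/n\le\varepsilon_0$ and $T\ge16$. Let
$$h=\big\lfloor\min\{T/4,\ (n/k)^{1/4}\sqrt T\}\big\rfloor .$$
It is enough to show $R(T)\gtrsim kh$. Call round $t$ *leaky* if $N_t$ is $(h,\varepsilon_0)$-leaky with probability at least $1/2$.

Suppose that there are at least $h$ leaky rounds. Present $\Pi_U$ in the first $h$ of them. In each, $P_t$ is a leader of $N_t+h'\Pi_U$ for some $h'<h$. Adding the optimality inequalities of $P_t$ and $P_0$ gives $\langle P_t,\Pi_U\rangle\le\langle P_0,\Pi_U\rangle$. Hence $R(T)\ge kh\varepsilon_0/4$.

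Otherwise, present $\Pi_U$ in the first $h$ rounds, in which the learner gains at most $kh$. At least $T/2$ non-leaky rounds remain, and we group them into consecutive pairs. For each pair, draw a fresh uniformly random $k$-dimensional subspace $V\subset U$ and let $D=\Pi_U/2-\Pi_V$. Present $I/2+D$ and then $I/2-D$. Each pair adds exactly $k$ to $\Lambda(C_T)$.

Since $\mathbb E[D\mid U]=0$, the expected gain in the first round of the pair is $k/2$. In the second round, $P_t$ is a leader of $A+D$, because multiples of $I$ do not affect leaders. So
$$\langle P_t,D\rangle\ge\Lambda(A+D)-\Lambda(A)=\langle P_0,D\rangle+\operatorname{gap}(D),$$
and the expected gain is at most $k/2-\mathbb E\operatorname{gap}(D)$. By Lemma 6,
$$R(T)\gtrsim\frac{kT}{1+h\sqrt{k/n}}\gtrsim kh .\qquad∎$$

## 6 RELATED WORK

The closest work is that of Kotłowski and Warmuth [13], whose bounds appear in Table 1. Dwork et al. [8] used Gaussian noise for private online PCA and also obtained a factor of $n^{1/4}$ on sparse instances. Garber et al. [9] obtained $\tilde O(\sqrt{nT})$ regret for $k=1$ by adding a positive rank-one Gaussian matrix. Our pseudo-instances have the opposite sign and many scales. We are not aware of an earlier lower bound that separates all data-independent perturbations from the minimax regret of online PCA.

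Fast algorithms outside the FPL family can have smaller regret. Allen-Zhu and Li [3] and Carmon et al. [6] sketch a resolvent power and a matrix exponential, respectively. Recent work [17] obtains nearly optimal regret with linear memory. Our upper bounds improve on earlier FPL bounds, and we do not claim an improvement over these methods. Theorem 5 shows that, on dense instances, their guarantees cannot be recovered by a better choice of additive noise.

The view of FPL as smoothing, with regret controlled by a Hessian, is due to Abernethy et al. [1]. Our proof of Lemma 2 conditions on an eigenpair, as in Kac–Rice calculations. Its second step adapts an idea of Aizenman et al. [2], who bound the resolvent of a Gaussian-perturbed matrix on a fixed vector through a ratio of quadratic forms. In our problem both the vector and the level are random, and the noise is not Gaussian.

## 7 CONCLUSIONS

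We have characterized the regret of FPL in online PCA up to constants in $n$, $k$, and $T$. On sparse instances, a rotation-invariant perturbation is minimax optimal for $T\ge n^2/k$. On dense instances, Gaussian noise is the best perturbation, and its regret exceeds $k\sqrt T$ by a factor of $(n/k)^{1/4}$.

Our lower bounds do not cover noise that depends on the data. In particular, they do not resolve the other conjecture in [13], on following the leader of a random half of the past instances. The optimal rate for instances of intermediate rank also remains open.

## A PROOFS

### A.1 Proof of Lemma 2

Let $A=C+N$. For a unit vector $v$, let $w(v)=Xv-(v^\top Xv)v$. Then $\|w(v)\|^2\le v^\top Xv\le1$. Let $u(v)=w(v)/\|w(v)\|$. If $w(v)=0$, let $u(v)$ be any measurably chosen unit vector orthogonal to $v$. The sum in the lemma equals
$$\sum_{a\le k}\|w(v_a)\|^2F_a,\qquad F_a=\sum_{i>k}\frac{(u(v_a)^\top v_i)^2}{\lambda_a-\lambda_i}.$$

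**Step 1: Conditioning on an eigenpair.** Give the eigenvectors independent random signs. Weyl's integration formula [4] states that the eigendecomposition of a real symmetric matrix has Jacobian proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$. Applying it in dimensions $n$ and $n-1$ shows that, for measurable $\Theta\ge0$,
$$\int\sum_{a=1}^n\Theta(\lambda_a,v_a,A)\,dA=c_n\iiint|\det(\lambda-A')|\,\Theta(\lambda,v,\lambda vv^\top+A')\,dA'\,d\lambda\,dv .$$
Here $v$ is uniform on the sphere, $A'$ ranges over symmetric operators on $v^\perp$, and the left-hand side is averaged over the signs. We apply this identity for each $G$, with the conditional density of $A$. That density is proportional to
$$\exp\big(-\|A-C+G^\top\Omega G\|_F^2/(2\sigma^2)\big).\tag{5}$$

Given $v$, let $u=u(v)$ and complete $v,u$ to an orthonormal basis with the columns of a matrix $W$. The blocks of $A'$ are
$$\alpha=u^\top Au,\qquad b=W^\top Au,\qquad B=W^\top AW .$$
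Let $\Pi$ be the projector in $\mathbb R^p$ onto $(\Omega Gv)^\perp$. Define $\gamma=(\gamma_0,\gamma_1,\gamma_2)$ by
$$\alpha=u^\top(C-G^\top\Omega G)u+\sigma\gamma_0,\qquad b=W^\top(C-G^\top\Omega G)u+\frac\sigma{\sqrt2}\gamma_1,\qquad\gamma_2=\Pi Gu .$$
Collect the remaining variables in
$$\zeta=(\lambda,\ v,\ Gv,\ GW,\ (I-\Pi)Gu,\ B).$$

In the basis $(v,u,W)$, the $(u,u)$ entry and the $(u,W)$ blocks contribute $\exp(-(\gamma_0^2+\|\gamma_1\|^2)/2)$ to (5). The $(u,v)$ entry depends on $Gu$ only through $(Gu)^\top\Omega Gv$, which is determined by $\zeta$. All other entries are determined by $\zeta$ as well. The density of $G$ contributes a standard Gaussian factor in $\gamma_2$. Finally, $\det(\lambda-A')=\det(\lambda-B)\,Q$, where
$$Q=\lambda-\alpha-b^\top(\lambda-B)^{-1}b .$$
Hence there is a measure $\mu$ such that, for every measurable $\Theta(\zeta,\gamma)\ge0$,
$$\mathbb E\sum_{a=1}^n\Theta_a=\int\mathbb E_\gamma\big[|Q|\,\Theta\big]\,d\mu(\zeta).\tag{6}$$
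Here $\Theta_a$ is the value of $\Theta$ at the $a$-th eigenpair, and $\gamma$ is standard Gaussian under $\mathbb E_\gamma$. For fixed $\zeta$, the vector $b$ is affine in $\gamma$, and $Q$ is a non-zero polynomial in $\gamma$ of degree at most two.

Let $r(\zeta)$ be the number of eigenvalues of $B$ above $\lambda$. By interlacing, the index of $\lambda$ in the spectrum of $A$ is $r+1$ or $r+2$. Fix $a$, insert the indicator of $r\in\{a-2,a-1\}$, and apply (6) once in each direction. This gives the following rule:
$$\text{if }\ \mathbb E_\gamma\big[|Q|\,\Theta\big]\le\theta(\lambda,v)\,\mathbb E_\gamma|Q|\ \text{ for all }\zeta,\quad\text{then }\ \mathbb E\,\Theta_a\le\sum_{|a'-a|\le1}\mathbb E\,\theta(\lambda_{a'},v_{a'}).\tag{7}$$

We also need a variant of (2). For an eigenpair $(\lambda,v)$ of $A$ and any $z\perp v$,
$$\|z\|\le(\psi(\lambda)+\Xi)\Big(\sigma\|z\|+\|\Pi\Omega Gz\|+\frac{\|(\lambda-A)z\|}{\sqrt n}\Big).\tag{8}$$
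This is trivial if $(\psi(\lambda)+\Xi)\sigma\ge1$. Otherwise, choose $t$ such that $\Omega G(z+tv)=\Pi\Omega Gz$ and apply (2) to $z+tv$. Then move the term with $\sigma$ to the left and use $\|z+tv\|\ge\|z\|$.

**Step 2: A bound for all indices.** At the $a$-th eigenpair, let $z=u+W(\lambda-B)^{-1}b$. Then $z\perp v$ and $(\lambda-A)z=Qu$. By the Cauchy–Schwarz inequality,
$$F_a\le\Big(\sum_{i\ne a}\frac{(u^\top v_i)^2}{(\lambda_a-\lambda_i)^2}\Big)^{1/2}=\frac{\|z\|}{|Q|}.$$
The gradient of $Q$ with respect to $\gamma$ is
$$\nabla Q=\big(-\sigma,\ -\sqrt2\,\sigma(\lambda-B)^{-1}b,\ 2\Pi\Omega Gz\big).$$
Its norm is at least $\sigma\|z\|$ and at least $\|\Pi\Omega Gz\|$. So (8) yields
$$F_a\le(\psi(\lambda_a)+\Xi)\,Y_a,\qquad Y=1+2\|\nabla Q\|/|Q| .\tag{9}$$

Let $s^2=\mathbb E_\gamma Q^2$. For polynomials of degree at most two, the Carbery–Wright inequality [5] states that $\mathbb P_\gamma(|Q|\le\epsilon s)\lesssim\sqrt\epsilon$ for all $\epsilon>0$. Thus $\mathbb E_\gamma|Q|\gtrsim s$ and $\mathbb E_\gamma|Q|^{-1/3}\lesssim s^{-1/3}$. The Hermite expansion of $Q$ gives $\mathbb E_\gamma\|\nabla Q\|^2\le2s^2$. By Hölder's inequality,
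$$\mathbb E_\gamma\big[|Q|\,Y^{8/7}\big]\lesssim s+\big(\mathbb E_\gamma\|\nabla Q\|^2\big)^{4/7}\big(\mathbb E_\gamma|Q|^{-1/3}\big)^{3/7}\lesssim\mathbb E_\gamma|Q| .\tag{10}$$
Rule (7) now gives $\mathbb E\,Y_a^{8/7}\lesssim1$. Therefore,
$$\mathbb E\big[F_a\mathbf 1\{\Xi>\psi(\lambda_a)\}\big]\le2\,\mathbb E[\Xi Y_a]\lesssim\xi .\tag{11}$$

**Step 3: A sharper bound when $q=k-a\ge3$.** Let $J\subset\mathbb R^{n-2}$ be spanned by the $q$ eigenvectors of $B$ whose eigenvalues are nearest to $\lambda$. Let $\delta$ be the largest of these $q$ distances, and let $\beta=\|\Pi_Jb\|^2$. Both $J$ and $\delta$ depend only on $\zeta$. We claim that, at the $a$-th eigenpair,
$$F_a\le\min\{1/\delta,\ 4/\sqrt\beta\}.\tag{12}$$

By interlacing, $B$ has at least $q$ eigenvalues in $[\lambda_{k+1},\lambda_{a+1}]$. So $\lambda_a-\lambda_i\ge\delta$ for all $i>k$, which gives the first bound.

For the second, let $M(t)$ be the sum of $(u^\top v_i)^2$ over those $i>k$ with $\lambda_a-\lambda_i\le t$. It vanishes for $t<\delta$. For $t\ge\delta$, let $y=\lambda+\mathrm it$ and $\phi=u^\top(y-A')^{-1}u$. Then
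$$|\operatorname{Im}\phi|\ge\frac{M(t)}{2t},\qquad\operatorname{Im}\frac1\phi=\operatorname{Im}\big(y-\alpha-b^\top(y-B)^{-1}b\big)\ge\frac\beta{2t}.$$
Hence $M(t)\le\min\{1,4t^2/\beta\}$, and $F_a=\int_0^\infty M(t)\,t^{-2}\,dt\le4/\sqrt\beta$. This proves (12).

Let $L=\sqrt q/(8\psi(\lambda))$. If $\delta\ge L$ or $\sqrt\beta\ge L$, then $F_a\le4/L$. Suppose instead that both are below $L$ and that $\Xi\le\psi(\lambda)$. Every unit vector $z\in WJ$ satisfies $\|(\lambda-A)z\|\le\delta+\sqrt\beta\le2L$. Since $q\le n$, (8) gives $\sigma+\|\Pi\Omega Gz\|\ge1/(4\psi(\lambda))$. Consequently,
$$\frac{\sigma^2}2+\|\Pi\Omega Gz\|^2\ge\frac1{48\,\psi(\lambda)^2}\quad\text{for all unit }z\in WJ.\tag{13}$$
We have shown that, on the event $\Xi\le\psi(\lambda_a)$, the variable $F_a$ is bounded by the value at the $a$-th eigenpair of
$$\bar F=4/L+4\beta^{-1/2}\,\mathbf 1\{(13)\text{ holds}\}.$$

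Condition (13) depends only on $\zeta$, and its left-hand side is the variance of $z^\top Wb$ under $\mathbb E_\gamma$. When it holds, $\Pi_Jb$ is distributed as the sum of a centered isotropic Gaussian on $J$, with variance $1/(48\psi(\lambda)^2)$, and an independent vector. A non-central $\chi^2_q$ variable stochastically dominates a central one, so $\mathbb E_\gamma\beta^{-1}\le48\psi(\lambda)^2/(q-2)$. The Cauchy–Schwarz inequality and $s\lesssim\mathbb E_\gamma|Q|$ then give, for every $\zeta$,
$$\mathbb E_\gamma\big[|Q|\,\bar F\big]\lesssim\frac{\psi(\lambda)}{\sqrt{k+1-a}}\,\mathbb E_\gamma|Q| .\tag{14}$$

**Step 4: Summation.** For $k-a\le2$, take $\bar F=2\psi(\lambda)Y$. By (9), it bounds $F_a$ on the event $\Xi\le\psi(\lambda_a)$. By (10) and $Y\ge1$, it satisfies (14). For every $a\le k$, we now apply (7) to $\Theta=\|w(v)\|^2\bar F$ and add (11):
$$\mathbb E\big[\|w(v_a)\|^2F_a\big]\lesssim\sum_{|a'-a|\le1}\frac{\mathbb E[\psi(\lambda_{a'})\,v_{a'}^\top Xv_{a'}]}{\sqrt{k+1-a}}+\xi .$$
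In each term, $k+1-a\ge(k+2-a')/3$. Summing over $a\le k$ proves the lemma. ∎

### A.2 Proof of Lemma 4

We take $c_0=5\cdot14^3$. Fix $0\preceq C\preceq C_T$. For each integer $d\in[d_0,p]$, let $V_d$ be the span of the top $\lfloor d/2\rfloor$ eigenvectors of $C$. Let $G_d$ consist of the first $d$ rows of $G$, and let $s_d$ be the smallest singular value of $G_d$ restricted to $V_d$. Define
$$M=1+\frac{\|\Gamma\|+\|G\|}{\sqrt n},\qquad Z_d=3M^2\frac{\sqrt d}{s_d}+2M,\qquad\Xi=\sum_{d=d_0}^p\frac dS\,Z_d\,\mathbf 1\{Z_d>c_0\}.$$

Fix $\lambda$ and $z$, and let $\nu$ be the second factor on the right-hand side of (2). If $d(\lambda)>p$, then $\min\{d(\lambda),n\}\ge n/2$. In that case $\psi(\lambda)\sigma\ge1$ and (2) is trivial.

So let $d=d(\lambda)\le p$. By the definition of $d(\lambda)$, we have $\omega_d=Sd^{-3/2}\le\lambda/n$, and $C\preceq(\lambda/2)I$ on $V_d^\perp$. Write $z=z_1+z_2$ with $z_1\in V_d$ and $z_2\perp V_d$. Projecting the identity
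$$(\lambda-C)z=(\lambda-A)z+\sigma\Gamma z-G^\top\Omega Gz$$
onto $V_d^\perp$ gives $(\lambda/2)\|z_2\|\le M\sqrt n\,\nu$. Hence $\|z_2\|\le2M\nu/(\omega_d\sqrt n)$.

The weights are non-increasing, so $\|G_dz\|\le\nu/\omega_d$. Therefore,
$$s_d\|z_1\|\le\|G_dz\|+\|G\|\,\|z_2\|\le3M^2\nu/\omega_d .$$
Together, these bounds give $\|z\|\le Z_d\,\nu/(\omega_d\sqrt d)=(d/S)Z_d\,\nu$. This implies (2).

It remains to bound $\Xi$. We use two facts about standard Gaussian matrices.

- A matrix with at most $n$ rows and $n$ columns has norm above $(2+t)\sqrt n$ with probability at most $e^{-nt^2/2}$ [7].
- For $d\ge m\ge2$, a $d\times m$ matrix has smallest singular value at most $\epsilon$ with probability at most $\big(e\epsilon\sqrt d/(d-m+1)\big)^{d-m+1}$ [10, Proposition A.3].

For $t\ge1$, they give $\mathbb P(\max\{M,\sqrt d/s_d\}>7t)\le3t^{-d/2}$. Thus $\mathbb P(Z_d>5(7t)^3)\le3t^{-d/2}$. Since $d\ge100$, it follows that $\mathbb E\,Z_d^{16}\lesssim1$ and $\mathbb P(Z_d>c_0)\le3\cdot2^{-d/2}$. By the Minkowski and Cauchy–Schwarz inequalities,
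$$(\mathbb E\,\Xi^8)^{1/8}\lesssim\frac1S\sum_{d\ge d_0}d\,2^{-d/32}\lesssim\frac1{kS}.\qquad∎$$

### A.3 Proof of Lemma 6

Let $\eta=1/400$ and $\Delta=c_1hk\sqrt{\varepsilon k/n}$, where $c_1$ is a sufficiently large absolute constant. Call $U$ *flat* if there are rank-$k$ projectors $\Pi_1,\Pi_2,P'$ such that $\Pi_1+\Pi_2=\Pi_U$ and
$$\|P_0-\Pi_1\|_F\le\eta\sqrt k,\qquad\|P'-\Pi_2\|_F\le\eta\sqrt k,\qquad\langle A,P_0-P'\rangle\le\Delta .$$

**Step 1: $U$ is flat with probability at least $1/8$.** Suppose not. Let $f(U)=\Lambda(N+h\Pi_U)$, and let $\bar f$ be its median conditioned on the event $\ell\le\varepsilon$. This event has probability at least $1/2$, so both
$$\mathcal G_1=\{\ell\le\varepsilon,\ f\le\bar f,\ U\text{ is not flat}\}\quad\text{and}\quad\mathcal G_2=\{\ell\le\varepsilon,\ f\ge\bar f\}$$
have probability at least $1/8$.

Represent $U$ by a uniformly random orthonormal frame $F=(F_1,F_2)$, where $F_1,F_2\in\mathbb R^{n\times k}$. For $i=1,2$, let $\mathcal A_i$ be the set of frames with
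$$U\in\mathcal G_i,\qquad\|P_0-F_iF_i^\top\|_F\le\eta\sqrt k/2 .$$

We bound $\mathbb P(\mathcal A_i)$ from below. Take a rank-$k$ projector $\Pi_*\preceq\Pi_U$ whose range contains that of $\Pi_UP_0$. Then $\|P_0-\Pi_*\|_F^2=2k\ell$. Some orthogonal matrix $O_*\in\mathbb R^{2k\times2k}$ makes the $i$-th block of $FO_*$ span the range of $\Pi_*$. If $U\in\mathcal G_i$ and $\varepsilon_0$ is small enough, then $FO\in\mathcal A_i$ for every orthogonal $O$ with $\|O-O_*\|\le\eta/8$.

By the volumetric covering bound in dimension $4k^2$, this ball has Haar measure at least $(\eta/24)^{4k^2}$. The law of $F$ is invariant under $F\mapsto FO$, and this map preserves $U$. Hence $\mathbb P(\mathcal A_i)\ge e^{-O(k^2)}$.

Concentration on $SO(n)$ [14] states that a function that is $1$-Lipschitz in the Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$, for an absolute $c>0$. Since $n>2k$, the same holds for frames. Apply this to the distance from $\mathcal A_1$. The distance vanishes on $\mathcal A_1$, so its mean is $O(k/\sqrt n)$. It must then also be $O(k/\sqrt n)$ somewhere on $\mathcal A_2$. We obtain $F\in\mathcal A_1$ and $F'\in\mathcal A_2$ with
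$$\delta:=\|F-F'\|_F\lesssim k/\sqrt n\le\sqrt{k\varepsilon}.$$

Let $U$ and $U'$ be their spans. Let $P'$ be the selected leader for $U'$, and let $\Pi_i=F_iF_i^\top$. For small enough $\varepsilon_0$,
$$\|P'-\Pi_2\|_F\le\eta\sqrt k/2+2\delta\le\eta\sqrt k .$$
Moreover, $\|\Pi_U-\Pi_{U'}\|_F\le2\delta$ and $\|(I-\Pi_{U'})P'\|_F^2\le k\varepsilon$. Therefore,
$$\langle\Pi_{U'}-\Pi_U,P'\rangle=\|(I-\Pi_U)P'\|_F^2-\|(I-\Pi_{U'})P'\|_F^2\le4\delta\sqrt{k\varepsilon}+4\delta^2\le\Delta/h .$$
Since $f(U)\le f(U')$,
$$\langle A,P_0-P'\rangle=f(U)-f(U')+h\langle\Pi_{U'}-\Pi_U,P'\rangle\le\Delta .$$
So $U$ is flat, which contradicts $U\in\mathcal G_1$.

**Step 2: A flat subspace has a large expected gap.** Fix a flat $U$ together with $\Pi_1,\Pi_2,P'$. Let $D=\tau\Pi_U-\Pi_V$. Then $\|D\|\le1$ and $\|D\|_F\le\sqrt{2k}$. Define
$$K=(I-P_0)P'D(I-P')P_0=\sum_{i=1}^ks_iy_ix_i^\top .$$
In this singular value decomposition, $s_i\in[0,1]$, the $x_i$ form an orthonormal basis of the range of $P_0$, and the $y_i$ are orthonormal vectors in its complement. For $\theta\in(0,1]$, let $P_\theta$ project onto the span of the vectors $x_i+\theta s_iy_i$.

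Since $P_0$ is a leader, $A-\lambda_k(A)I=A_+-A_-$, where $A_+\succeq0$ is supported on the range of $P_0$ and $A_-\succeq0$ is supported on its complement. We have $K^\top K\preceq P_0(I-P')P_0$ and $KK^\top\preceq(I-P_0)P'(I-P_0)$. Hence
$$\begin{aligned}\langle A,P_0-P_\theta\rangle&=\sum_i\frac{\theta^2s_i^2}{1+\theta^2s_i^2}\big(x_i^\top A_+x_i+y_i^\top A_-y_i\big)\\&\le\theta^2\big(\langle A_+,I-P'\rangle+\langle A_-,P'\rangle\big)=\theta^2\langle A,P_0-P'\rangle\le\theta^2\Delta .\end{aligned}$$
On the other hand,
$$\langle D,P_\theta-P_0\rangle=\sum_i\frac{2\theta s_i\,y_i^\top Dx_i+\theta^2s_i^2(y_i^\top Dy_i-x_i^\top Dx_i)}{1+\theta^2s_i^2}\ge2\theta\langle D,K\rangle-4\theta^2k .$$
Testing $\Lambda(A+D)$ with $P_\theta$ gives
$$\operatorname{gap}(D)\ge2\theta\langle D,K\rangle-\theta^2(4k+\Delta).\tag{15}$$

Flatness implies $\|K-\Pi_2D\Pi_1\|_F\le4\eta\sqrt k$. So $\langle D,K\rangle\ge\|\Pi_2\Pi_V\Pi_1\|_F^2-6\eta k$. An off-diagonal entry of a uniformly random rank-$j$ projector in dimension $2k$ has second moment
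$$\frac{j(2k-j)}{2k(2k-1)(2k+2)}\ge\frac3{64k}.$$
The block $\Pi_2\Pi_V\Pi_1$ has $k^2$ such entries, so $\mathbb E_V\langle D,K\rangle\ge k/32$. With $\theta=k/(32(4k+\Delta))$ in (15),
$$\mathbb E_V\operatorname{gap}(D)\ge\frac{k^2}{1024(4k+\Delta)}.$$
The gap is non-negative for every $U$, and $U$ is flat with probability at least $1/8$. The lemma follows. ∎
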